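# The optimal loss for learning-augmented smooth integer programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that we wish to maximize a β-smooth polynomial of degree $d$ over $\{0,1\}^n$, and that an oracle predicts an optimal solution with $\varepsilon$ wrong coordinates. He and Li obtain an additive loss of $O(\beta n^{d-1/2}\sqrt\varepsilon)$. We reduce the loss to $(1+o(1))\kappa_d\beta n^{d-2}\varepsilon^2$, where $\kappa_d=\sum_{l=0}^{d-2}1/l!$. We prove that this is optimal for polynomial-time algorithms, *including the leading constant*, whenever $(\log n)^\gamma\le\varepsilon\le n^{1-\gamma}$ for a fixed $\gamma>0$. The lower bound assumes that 3SAT with $m$ clauses needs randomized time $2^{m^{1-o(1)}}$, and rests on an isolation theorem for dense subgraphs. We also locate the point where the quadratic law ends. A loss of order $\beta n^{d-2}\varepsilon^2$ remains necessary up to $\varepsilon=n/2^{(\log n)^{1/2+\gamma}}$, whereas a second algorithm does asymptotically better once $\varepsilon\ge n/2^{o(\sqrt{\log n})}$.

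## 1 Introduction

A predicted solution can make a hard optimization problem easier to approximate. The basic quantitative question is how much objective value an efficient algorithm must give up when the prediction contains errors. We study it for *smooth integer programs*,

$$\max\ p(\boldsymbol x)\quad\text{s.t.}\quad \boldsymbol x\in\{0,1\}^n,\tag{d-IP}$$

where $p$ is a β-smooth polynomial of fixed degree $d\ge2$ (definition 2.1). Examples include MAX-CUT and MAX-$d$-SAT. The algorithm receives a prediction $\hat{\boldsymbol x}\in\{0,1\}^n$ at an unknown distance $\varepsilon=\|\hat{\boldsymbol x}-\boldsymbol x^*\|_1$ from an optimal solution $\boldsymbol x^*$. The errors may be placed adversarially. The *loss* of an output $\boldsymbol z$ is $p(\boldsymbol x^*)-p(\boldsymbol z)$.

**Prior Works** Without predictions, Arora, Karger, and Karpinski [AKK99] achieve loss $\delta n^d$ in polynomial time for every fixed $\delta>0$. Bampis, Escoffier, and Xefteris [BEX24] accelerate that scheme using predictions on a small sample, at an additional loss linear in the fraction of wrong answers. He and Li [HL] consider the model above. Their main result, Theorem 2.16, bounds the loss by

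$$2\,(2e(d-2)+1)\,\beta n^{d-1/2}\sqrt\varepsilon,\tag{1}$$

plus a rounding term $\tilde O(n^{d-1/2})$ when $p$ is not multilinear. A second benchmark is to return $\hat{\boldsymbol x}$ itself. This loses $O(\beta n^{d-1}\varepsilon)$, because one flip changes $p$ by $O(\beta n^{d-1})$. We know of no better earlier guarantee in this model, and of no matching lower bound.

### 1.1 Our Contributions

Put

$$\kappa_d=\sum_{l=0}^{d-2}\frac1{l!},\qquad \Lambda=\frac{\kappa_d\,\beta n^d}{(n-1)^2}=(1+o(1))\,\kappa_d\,\beta n^{d-2}.$$

In polynomial time and with high probability, we find $\boldsymbol z$ with

$$p(\boldsymbol z)\ge p(\boldsymbol x^*)-\Lambda\varepsilon^2\cdot\min\left\{1,\ \frac{6d^{3/2}\ln(2n/\varepsilon)}{\sqrt{\ln n}}\right\}.$$

The table compares this guarantee with our conditional lower bounds. The constants $\gamma,\eta>0$ are arbitrarily small, and $c_0>0$ is absolute.

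| Prediction error | Loss achieved | Loss ruled out |
|---|---|---|
| $(\log n)^\gamma\le\varepsilon\le n^{1-\gamma}$ | $\Lambda\varepsilon^2$ | $(1-\eta)\Lambda\varepsilon^2$ |
| $n^\gamma\le\varepsilon\le n/2^{(\log n)^{1/2+\gamma}}$ | $\Lambda\varepsilon^2$ | $c_0\Lambda\varepsilon^2$ |
| $\varepsilon\ge n/2^{o(\sqrt{\log n})}$ | $o(\Lambda\varepsilon^2)$ | $\Lambda\varepsilon^{2-\eta}$ |

There are two parts to the work.

1. **A quadratic guarantee** (theorems 2.3 and 2.6). A deterministic sorting rule improves (1) by a factor of at least $(n/\varepsilon)^{3/2}$, and the linear benchmark by a factor of order $n/\varepsilon$. It has no rounding term. A sampled linear program improves it further when the error is large or more time is available.

2. **Optimality** (theorem 3.2). The sharp constant is the most difficult part. It requires hard instances in which the *global* optimum is close to the prediction. We obtain them by showing that a clique is hard to detect even when the rest of the graph is sparse (theorem 3.3).

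**Organization** Section 2 gives the algorithms and section 3 the lower bounds. Section 4 treats applications, and section 5 lists what remains open. The appendix discusses related work and contains the proofs omitted from section 3.

## 2 Approach

### 2.1 Preliminaries

Coefficients are rational, $n>d$, and $\log$ is the binary logarithm. For $S\subseteq[n]$, write $\boldsymbol y^S=\prod_{i\in S}y_i$ and $\partial_S=\prod_{i\in S}\partial/\partial y_i$. The indicator vector of $S$ is $\mathbf 1_S$.

**Definition 2.1** ([AKK99]). A polynomial of degree at most $d$ in $n$ variables is *β-smooth* if each monomial of degree $l$ has a coefficient of absolute value at most $\beta n^{d-l}$.

We work in coordinates centered at the prediction. Let $f(\boldsymbol y)=\sum_Sc_S\boldsymbol y^S$ be the multilinear polynomial that equals $p(\hat{\boldsymbol x}\oplus\boldsymbol y)$ on $\{0,1\}^n$. Its linear coefficient $g_i=c_{\{i\}}$ is the gain from flipping coordinate $i$ alone. Let $S^*$ be the set of coordinates where $\hat{\boldsymbol x}$ and $\boldsymbol x^*$ differ, and let $\boldsymbol y^*=\mathbf 1_{S^*}$. Nothing in this section uses the optimality of $\boldsymbol x^*$, so the guarantees hold against any fixed solution.

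**Lemma 2.2.** *If $|S|\ge2$, then $|\partial_Sf|\le\Lambda/(n-1)^{|S|-2}$ on $[0,1]^n$. In particular, the same bound holds for $|c_S|$.*

*Proof.* Make $p$ multilinear by replacing every power $x_i^a$, $a\ge1$, by $x_i$. The coefficient of $\boldsymbol x^U$ then has absolute value at most

$$\beta n^d\Big(\sum_{a\ge1}n^{-a}\Big)^{|U|}=\frac{\beta n^d}{(n-1)^{|U|}}.$$

At most $(n-1)^l/l!$ sets $U\supseteq S$ have size $|S|+l$, and only $l\le d-2$ contributes to $\partial_S$. Summing gives $\kappa_d\beta n^d/(n-1)^{|S|}$. Finally, $f$ arises by substitutions $x_i=y_i$ or $x_i=1-y_i$, which preserve this bound. □

### 2.2 The Quadratic Bound

For $0\le k\le n$, let $S_k$ consist of the $k$ coordinates with the largest gains $g_i$. The *sorting rule* returns the best of the vectors $\hat{\boldsymbol x}\oplus\mathbf 1_{S_k}$. It needs at most $2n+1$ evaluations of $p$, and needs neither $\beta$ nor $\varepsilon$. Its analysis is the usual curvature estimate for a linearization step, as in [FW56].

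**Theorem 2.3.** *The sorting rule has loss at most $\Lambda\,\varepsilon(\varepsilon-1)$.*

*Proof.* Since $f$ is multilinear, the second derivative of $s\mapsto f(s\mathbf 1_S)$ is a sum of $|S|(|S|-1)$ mixed partial derivatives. Taylor's theorem and lemma 2.2 give

$$\Big|f(\mathbf 1_S)-f(\mathbf 0)-\sum_{i\in S}g_i\Big|\le\Lambda\binom{|S|}2.$$

Apply this to $S_\varepsilon$ and to $S^*$, and use $\sum_{i\in S_\varepsilon}g_i\ge\sum_{i\in S^*}g_i$. □

### 2.3 Refinement for Large Errors

The sorting rule ignores interactions between flips. We now estimate these interactions from a small sample of $S^*$, which we find by guessing.

#### 2.3.1 Oracle-guided Relaxation

Fix $1\le k\le n-1$ and let $K_k=\{\boldsymbol y\in[0,1]^n:\sum_iy_i\le k\}$. For $1\le|I|\le d-1$, define the linear form

$$a_I(\boldsymbol v)=\sum_{j\notin I}c_{I\cup\{j\}}v_j.$$

Let $\operatorname{top}_h(\boldsymbol a)$ be the sum of the $h$ largest absolute values of entries of $\boldsymbol a$, padding with zeros if necessary. Then

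$$\Phi_k(\boldsymbol v)=\sum_{r=1}^{d-1}\operatorname{top}_{k^r}\big((a_I(\boldsymbol v))_{|I|=r}\big)$$

is a seminorm. Given an estimate $\tilde{\boldsymbol y}\in\mathbb Q^n$ of $\boldsymbol y^*$, we solve

$$\max\ \langle\boldsymbol g,\boldsymbol y\rangle-\Phi_k(\boldsymbol y-\tilde{\boldsymbol y})\quad\text{s.t.}\quad\boldsymbol y\in K_k.\tag{LP}$$

This is a linear program of size $n^{O(d)}$, because $\operatorname{top}_h(\boldsymbol a)=\min_{\theta\ge0}\big(h\theta+\sum_I(|a_I|-\theta)_+\big)$.

#### 2.3.2 Analysis of the Relaxation Gap

**Lemma 2.4.** *If $k=\varepsilon$, every optimal solution $\boldsymbol y$ of (LP) satisfies $f(\boldsymbol y)\ge f(\boldsymbol y^*)-2\Phi_k(\boldsymbol y^*-\tilde{\boldsymbol y})$.*

*Proof.* For $\boldsymbol u\in K_k$,

$$\langle\nabla f(\boldsymbol u)-\boldsymbol g,\boldsymbol v\rangle=\sum_{1\le|I|\le d-1}\boldsymbol u^Ia_I(\boldsymbol v).$$

The weights satisfy $0\le\boldsymbol u^I\le1$ and $\sum_{|I|=r}\boldsymbol u^I\le k^r$. Hence the right side has absolute value at most $\Phi_k(\boldsymbol v)$. Integrating along the segment from $\boldsymbol y^*$ to $\boldsymbol y$, which lies in $K_k$, we get

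$$\begin{aligned}f(\boldsymbol y)-f(\boldsymbol y^*)&\ge\langle\boldsymbol g,\boldsymbol y-\boldsymbol y^*\rangle-\Phi_k(\boldsymbol y-\boldsymbol y^*)\\&\ge\langle\boldsymbol g,\boldsymbol y-\boldsymbol y^*\rangle-\Phi_k(\boldsymbol y-\tilde{\boldsymbol y})-\Phi_k(\boldsymbol y^*-\tilde{\boldsymbol y})\\&\ge-2\Phi_k(\boldsymbol y^*-\tilde{\boldsymbol y}).\end{aligned}$$

The last step compares the values of $\boldsymbol y$ and $\boldsymbol y^*$ in (LP). □

**Lemma 2.5.** *Let $k=\varepsilon$, let $i_1,\dots,i_t$ be independent and uniform in $S^*$, and put $\tilde{\boldsymbol y}=\frac kt\sum_{s=1}^t\mathbf 1_{\{i_s\}}$. Then*

$$\mathbb E\,\Phi_k(\boldsymbol y^*-\tilde{\boldsymbol y})\le\Lambda k^2\sqrt{2d^3\ln(2n/k)/t}.$$

*Proof.* Fix $r$, and put $X_I=a_I(\boldsymbol y^*-\tilde{\boldsymbol y})$ for $|I|=r$. By lemma 2.2, the coefficients of $a_I$ have absolute value at most $\Lambda k^{1-r}$. Thus $X_I$ is a sum of $t$ independent centered variables, each confined to an interval of length $2\Lambda k^{2-r}/t$. Hoeffding's lemma gives

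$$\mathbb Ee^{\lambda|X_I|}\le2e^{\lambda^2\sigma^2/2}\quad(\lambda>0),\qquad\sigma=\Lambda k^{2-r}/\sqrt t.$$

Pad $\boldsymbol X$ with zeros to length $n^r$. Two applications of Jensen's inequality yield

$$\exp\big(\lambda k^{-r}\,\mathbb E\operatorname{top}_{k^r}(\boldsymbol X)\big)\le k^{-r}\sum_I\mathbb Ee^{\lambda|X_I|}\le(2n/k)^re^{\lambda^2\sigma^2/2}.$$

Optimizing $\lambda$ gives $\mathbb E\operatorname{top}_{k^r}(\boldsymbol X)\le k^r\sigma\sqrt{2r\ln(2n/k)}$. Sum over $r<d$. □

#### 2.3.3 Rounding

Since $f$ is affine in each variable, we can move the coordinates of $\boldsymbol y$ to $0$ or $1$, one at a time, without decreasing $f$. This is the greedy rounding of [HL, Theorem 2.15]. It applies to every $p$, because we round with respect to $f$.

#### 2.3.4 Overall Guarantee

**Theorem 2.6.** *For every integer $T\ge2$, algorithm 1 below returns $\boldsymbol z$ such that, with probability at least $1-e^{-n}$,*

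$$p(\boldsymbol z)\ge p(\boldsymbol x^*)-\Lambda\varepsilon^2\cdot\min\left\{1,\ \frac{6d^{3/2}\ln(2n/\varepsilon)}{\sqrt{\ln T}}\right\},$$

*where the loss term is zero if $\varepsilon=0$. The running time is $T$ times a polynomial in the input size and $\log T$.*

*Proof.* Theorem 2.3 gives the first term of the minimum. If $\varepsilon\in\{0,n\}$, the sorting rule examines $\boldsymbol x^*$ itself.

Otherwise consider the iteration $k=\varepsilon$, in which $t=\lceil\ln T/\ln(2n/k)\rceil$. All $t$ indices of a trial lie in $S^*$ with probability $(k/n)^t\ge1/(nT)$. Conditioned on this event, they are independent and uniform in $S^*$. By lemmas 2.4 and 2.5 and Markov's inequality, the trial then has loss at most

$$4\sqrt2\,d^{3/2}\Lambda k^2\ln(2n/k)/\sqrt{\ln T}$$

with probability at least $1/2$. All $2n^2T$ trials fail with probability at most $e^{-n}$. The algorithm solves $O(n^3T)$ linear programs. □

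### 2.4 Algorithmic Framework

**Algorithm 1.** *Input:* $p$, $\hat{\boldsymbol x}$, $T$.

1. Record the output of the sorting rule.
2. For $k=1,\dots,n-1$, set $t=\lceil\ln T/\ln(2n/k)\rceil$ and repeat $2n^2T$ times:
   - Draw $i_1,\dots,i_t$ independently and uniformly from $[n]$.
   - Solve (LP) with $\tilde{\boldsymbol y}=\frac kt\sum_s\mathbf 1_{\{i_s\}}$.
   - Round the solution to $\boldsymbol y'$ and record $\hat{\boldsymbol x}\oplus\boldsymbol y'$.
3. Return the best recorded vector.

Taking $T=n$ gives the guarantee in the introduction. The algorithm is exactly optimal when $\varepsilon\le1$. It is also robust without a fallback: $\varepsilon^2\ln(2n/\varepsilon)$ increases on $(0,n]$, so the loss is $O(\beta n^d/\sqrt{\log T})$ for every prediction.

## 3 Optimality of the Guarantee

### 3.1 Setup

Fix $d\ge2$ and a rational $\beta>0$. Let $\varepsilon=\varepsilon(n)$ be an integer computable in time $\operatorname{poly}(n)$. An instance is *admissible* if $p$ is multilinear and β-smooth, and some optimal solution is within distance $\varepsilon(n)$ of $\hat{\boldsymbol x}$. A loss $L(n)$ is *achievable* if a randomized polynomial-time algorithm attains it with probability at least $2/3$ on all sufficiently large admissible instances.

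**Hypothesis 3.1.** For every $c<1$, no bounded-error randomized algorithm decides 3SAT with $m$ clauses in time $2^{O(m^c)}$.

This is the randomized form of the Satisfiability Hypothesis [SH90], also called Almost-ETH [Man26]. It is consistent with the recent refutations of ETH, whose algorithms take time $2^{m^{1-o(1)}}$; see [MIT26].

### 3.2 Lower Bounds

**Theorem 3.2.** *There is an absolute constant $c_0>0$ such that the following hold for all $\gamma,\eta\in(0,1/2)$.*

*(a) If $(\log n)^\gamma\le\varepsilon\le n^{1-\gamma}$, then loss $(1-\eta)\Lambda\varepsilon^2$ is not achievable under hypothesis 3.1.*

*(b) If $n^\gamma\le\varepsilon\le n/2^{(\log n)^{1/2+\gamma}}$, then loss $c_0\Lambda\varepsilon^2$ is not achievable under hypothesis 3.1.*

*(c) If $n^\gamma\le\varepsilon\le n$, then loss $\Lambda\varepsilon^{2-\eta}$ is not achievable unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

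With $T=n^{O(\log n)}$, theorem 2.6 attains any fixed positive multiple of $\Lambda\varepsilon^2$. NP-hardness in (a) or (b) would therefore put NP in randomized quasi-polynomial time.

Parts (b) and (c) use known graph problems and are proved in section B.4. For (a), let $E(S)$ be the number of edges spanned by a vertex set $S$, and consider

$$F(S)=2E(S)+\tfrac12\big(k^2-(|S|-k)^2\big)=2E(S)-\binom{|S|}2+\big(k-\tfrac12\big)|S|.\tag{2}$$

A $k$-clique has value about $3k^2/2$, while a sparse graph has optimum about $k^2/2$. This gap of $k^2$ matches theorem 2.3. However, a graph with a $k$-clique may also have much larger dense subgraphs. The maximizer of $F$ is then far from the empty set, which will be our prediction. The next theorem removes this obstacle.

Call a graph *$(k,\delta)$-sparse* if $E(S)\le\delta(k^2+|S|^2)$ for every $S$.

We start from Dinur's PCP theorem [Din07], in the form of [Man26, Theorem 6]. In polynomial time it maps a 3CNF with $m_0$ clauses to an equisatisfiable 3CNF $\varphi$ with $m\le m_0\operatorname{polylog}m_0$ variables, each occurring in $O(1)$ clauses. If $\varphi$ is unsatisfiable, every assignment falsifies $\Omega(m)$ clauses. We call $\varphi$ a *gap formula*.

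**Theorem 3.3** (Isolation). *Fix rationals $\delta\in(0,1)$ and $a\in(0,1/30]$. Given a gap formula $\varphi$ with sufficiently many variables $m$, put $k=\lceil m^a\rceil^{11}$. In randomized time $\exp(O(m^{1-a}))$ one can construct a graph $G$ on at least $k$ vertices with the following properties.*

*(i) If $\varphi$ is unsatisfiable, then $G$ is $(k,\delta)$-sparse with probability at least $1-e^{-m}$.*

*(ii) If $\varphi$ is satisfiable, then with probability at least $\exp(-m^{1-a}\ln^4m)$, $G$ has a $k$-clique such that deleting the clique's edges leaves a $(k,\delta)$-sparse graph.*

*Proof sketch.* We first modify $\varphi$ so that it has few approximate solutions. The vertices of $G$ are random partial assignments, joined when compatible. We sample so few of them that $G$ is typically sparse even if $\varphi$ is satisfiable. With the small probability in (ii), exactly $k$ samples agree with one fixed solution. Conditioning on this event plants a clique and barely changes the other samples. The full proof is in sections B.2 and B.3. □

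A padding step passes from quadratic objectives to degree $d$ and supplies the factor $\kappa_d$.

**Lemma 3.4.** *Let $F$ be a multilinear quadratic in $N$ variables with $F(\mathbf 0)=0$. Suppose that its quadratic coefficients lie in $[-1,1]$ and its linear coefficients in $[-N,N]$. Let $q\ge1$ be an integer with $Nq=o(n)$. In polynomial time one can construct a multilinear β-smooth $p$ in $n$ variables, a prediction $\hat{\boldsymbol x}$, and a number $\mu=(1-o(1))\Lambda q^2$ such that $\max p=\mu\max F$. If $F$ has a Boolean maximizer with $s$ ones, then $p$ has a maximizer at distance $sq$ from $\hat{\boldsymbol x}$.*

*Proof of theorem 3.2(a).* Choose $\delta\le1/16$ with $(1-6\delta)/(1+5\sqrt\delta)^2>1-\eta$, and choose $a\le\gamma/30$. Let $G$ be the graph of theorem 3.3, with $N$ vertices, and define $F$ by (2).

Write $|S|=(1+\xi)k$. If $G$ is $(k,\delta)$-sparse, then

$$F(S)\le k^2\Big(2\delta(3+2\xi^2)+\frac12-\frac{\xi^2}2\Big)\le k^2\Big(\frac12+6\delta-\frac{\xi^2}4\Big).\tag{3}$$

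In the event described in (ii), the clique edges add at most $k(k-1)$ to (3), and the clique itself has value $k(k-1)+k^2/2$. Every maximizer then has $\xi^2\le24\delta$, and hence at most $(1+5\sqrt\delta)k$ vertices.

Set

$$n=2^{\lceil m^{1-a/2}\rceil},\qquad q=\Big\lfloor\frac{\varepsilon(n)}{(1+5\sqrt\delta)k}\Big\rfloor.$$

We have $\varepsilon\ge m^{\gamma/2}$ and $k=O(m^{11\gamma/30})$, so $q\to\infty$. Also $N=n^{o(1)}$, so $Nq\le Nn^{1-\gamma}=o(n)$. Apply lemma 3.4. Run the supposed algorithm on $(p,\hat{\boldsymbol x})$, with its polynomial time limit, and accept if it returns $\boldsymbol z$ with

$$p(\boldsymbol z)>\mu k^2(1/2+6\delta).$$

By (3), we never accept when $G$ is sparse. In the event of (ii), the instance is admissible, and its optimum exceeds the acceptance threshold by at least

$$\mu k^2\Big(1-6\delta-\frac1k\Big)=\frac{1-6\delta-o(1)}{(1+5\sqrt\delta)^2}\,\Lambda\varepsilon^2>(1-\eta)\Lambda\varepsilon^2.$$

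We then accept with probability at least $2/3$.

Repeat the whole experiment $n$ times. An unsatisfiable formula is accepted in some repetition with probability at most $ne^{-m}=o(1)$. A satisfiable one is accepted with probability $1-o(1)$, since $n\exp(-m^{1-a}\ln^4m)\to\infty$. The total time is $2^{O(m^{1-a/2})}$, which contradicts hypothesis 3.1. □

## 4 Applications

**MAX-CUT** The mixed second derivatives of the cut polynomial have absolute value at most $2$. The proof of theorem 2.3 therefore gives a cut of size at least $\mathrm{OPT}-2\varepsilon(\varepsilon-1)$. On every graph with $m$ edges, the approximation ratio is at least $1-4\varepsilon^2/m$. For $m=n^{3/2+\xi}$, this tends to one when $\varepsilon=o(n^{3/4+\xi/2})$, whereas (1) requires $\varepsilon=o(n^{2\xi})$.

**MAX-$d$-SAT and MAX-$d$-CSP** Consider $m$ individually satisfiable constraints, with $O(1)$ of them on each set of $d$ variables. The objective is $O(1)$-smooth [HL, Theorem F.1], and $\mathrm{OPT}\ge m/2^d$. We obtain the ratio $1-O(n^{d-2}\varepsilon^2/m)$. This tolerates a growing number of errors as soon as $m=\omega(n^{d-2})$, while (1) needs $m=\omega(n^{d-1/2})$.

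## 5 Concluding Remarks

Under hypothesis 3.1, the optimal polynomial-time loss is $(1\pm o(1))\kappa_d\beta n^{d-2}\varepsilon^2$ throughout $(\log n)^\gamma\le\varepsilon\le n^{1-\gamma}$. The quadratic law ends at $\log(n/\varepsilon)=(\log n)^{1/2\pm o(1)}$.

We have not determined the leading constant outside the first range, or the exact order of the loss beyond this threshold. We also have not treated the polynomial side constraints considered in [HL, Appendix E].

# Appendix

## A Related Work

**Learning-augmented algorithms.** Cohen-Addad et al. [Coh+24] and Ghoshal, Makarychev, and Makarychev [GMM25] study CSPs with random prediction errors. Their independence assumptions make those guarantees incomparable with ours. Antoniadis et al. [Ant+24] allow adversarial errors in selection problems with linear objectives.

**Smooth integer programs.** Guessing a sample of the solution goes back to [AKK99], and was extended to sparser instances in [FLP16]. Lemma 2.5 is a form of Maurey's empirical method, which Barman [Bar15] used for dense subgraphs. The penalty in (LP) is related to the $\ell_1$ penalty of [GMM25] for quadratic forms. Here the seminorm $\Phi_k$ restricts the error to the scale $\varepsilon$ and handles all degrees. When $\varepsilon=\Theta(n)$, theorem 2.6 has the same $2^{O(1/\delta^2)}$ dependence on the accuracy $\delta$ as the schemes of [MS08; Yar14].

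**Dense subgraphs.** Our compatibility graph and the count in lemma B.2 adapt Manurangsi's construction [Man26]. Subsampling that graph appears in [Cha+17]. Isolation by hashing is due to [VV86], and local hashing appears in [CIKP08]. Rubinstein [Rub17] proves hardness of finding a clique with few neighbors from each outside vertex. Theorem 3.3 gives sparsity outside the clique together with sparsity of the negative instances. The proof of theorem 3.2(a) uses both.

## B Omitted Material for the Lower Bounds

### B.1 Proof of lemma 3.4

Replace each variable of $F$ by $q$ copies, and let $\bar{\boldsymbol x}\in[0,1]^N$ be the vector of their averages. Denote the other $n-Nq$ variables by $\boldsymbol u$. Define

$$p=\beta q^2F(\bar{\boldsymbol x})P(\boldsymbol u),\qquad P(\boldsymbol u)=\sum_{|U|\le d-2}n^{d-2-|U|}\boldsymbol u^U.$$

The polynomial $q^2F(\bar{\boldsymbol x})$ is multilinear and has no constant term. Its quadratic coefficients are at most $1$ in absolute value, and its linear coefficients at most $Nq\le n$. Hence $p$ is multilinear and β-smooth.

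By multilinearity, $F$ has the same maximum on $[0,1]^N$ as on $\{0,1\}^N$, and this maximum is nonnegative. Moreover,

$$0\le P(\boldsymbol u)\le P(\mathbf 1)=\sum_{l=0}^{d-2}n^{d-2-l}\binom{n-Nq}{l}=(1-o(1))\kappa_dn^{d-2}.$$

So $p$ is maximized by copying a maximizer of $F$ and setting $\boldsymbol u=\mathbf 1$. Take $\mu=\beta q^2P(\mathbf 1)$, and let $\hat{\boldsymbol x}$ be zero on the copies and one on $\boldsymbol u$. □

### B.2 Reducing the Number of Near-solutions

In this section and the next, $a$ and $\delta$ are fixed and $m\to\infty$. Put

$$w=\lceil m^a\rceil,\qquad v=m/w^3,\qquad\Delta=(m/w)\ln^2m.$$

Clauses have at most three literals. A partial assignment is a string over $\{0,1,*\}$. It is *legal* if no clause has all its literals assigned and false. A *near-solution* is a legal partial assignment with at most $v$ stars.

**Lemma B.1.** *A randomized polynomial-time procedure maps a gap formula $\varphi$ to a 3CNF $\psi$ on $M$ variables, where $m/2\le M=O(mw)$, with the following properties.*

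*(i) If $\varphi$ is unsatisfiable, then $\psi$ has no near-solution.*

*(ii) If $\varphi$ is satisfiable, then with probability at least $e^{-\Delta}$, $\psi$ is satisfiable and has at most $e^\Delta$ near-solutions.*

*Proof.* Divide the variables into $B=\lceil m/w\rceil$ blocks of size at most $w$. For $D\subseteq[B]$, obtain $\varphi_D$ by deleting the variables in the blocks of $D$ and all clauses containing them. Let $Z(D)$ be the number of solutions of $\varphi_D$.

*Construction.* Choose $D\subseteq[B]$ uniformly, and replace it by $\emptyset$ if $|D|>m/w^2$. Independently for each $j\notin D$, choose $\ell_j\in\{0,\dots,w\}$ uniformly, and then a uniform affine map $h_j$ from the assignments of block $j$ to $\mathbb F_2^{\ell_j}$. Let $\psi$ consist of $\varphi_D$ and the conditions $h_j=0$.

Each condition is written as a 3CNF using $O(w^2)$ auxiliary variables for partial sums. We count these variables as part of block $j$. Their values are forced by the original variables of that block. At most $m/w$ variables were deleted, so the bounds on $M$ follow.

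*Proof of (i).* Complete a near-solution arbitrarily to an assignment of $\varphi$. Every falsified clause contains a deleted or starred variable. There are only $O(m/w+v)=o(m)$ such clauses, contradicting the gap.

*Proof of (ii).* We first identify good values of $D$ and the $\ell_j$. Let $D$ maximize $Z(D)2^{-w^2|D|}$. Since $Z(\emptyset)\ge1$ and $Z(D)\le2^m$, we have $Z(D)\ge1$ and $|D|\le m/w^2$. Maximality also gives

$$Z(D\cup J)\le2^{w^2|J|}Z(D)\qquad\text{for all }J\subseteq[B]\setminus D.\tag{4}$$

Arrange the solutions of $\varphi_D$ as the leaves of a prefix tree, with one level per block. We make this tree nearly regular by the standard pigeonhole argument. Process the levels from the bottom up. At each level, group the parent nodes by the integer part of the binary logarithm of their number of children. Keep only the leaves below the group with the most leaves. Each step retains at least a $1/(w+1)$ fraction of the leaves and does not change the subtrees of the retained parents.

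We obtain integers $\ell_j\in\{0,\dots,w\}$ and a nonempty subtree in which every node branching on block $j$ has between $2^{\ell_j}$ and $2^{\ell_j+1}$ children. Counting its leaves gives

$$Z(D)\,2^{-\sum_j\ell_j}\le(2w+2)^B.\tag{5}$$

The procedure selects these $D$ and $\ell_j$ with probability at least $(2w+2)^{-B}$. Condition on this selection.

At a node branching on block $j$, let $X$ count the children with $h_j=0$. Then $\mathbb EX\ge1$, and pairwise independence gives $\Pr[X>0]\ge(\mathbb EX)^2/\mathbb EX^2\ge1/2$. The maps at different levels are independent. Walking down from the root shows that $\psi$ is satisfiable with probability at least $2^{-B}$.

Now consider the near-solutions for which $J$ is the set of blocks containing a star, so that $|J|\le v$. Outside $J$, such a near-solution is determined by a solution of $\varphi_{D\cup J}$ that satisfies $h_j=0$ for all $j\notin D\cup J$. By (4) and (5), the expected number of these solutions is at most

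$$Z(D\cup J)\,2^{wv-\sum_j\ell_j}\le2^{(w^2+w)v}(2w+2)^B.$$

There are at most $3^{O(w^2v)}$ possibilities inside $J$, and at most $2^B$ choices of $J$. The expected number of near-solutions is therefore

$$\exp\big(O((m/w)\ln m)\big)\le2^{-B-1}e^\Delta.$$

By Markov's inequality, their number exceeds $e^\Delta$ with probability at most $2^{-B-1}$. The overall success probability is at least $2^{-B-1}(2w+2)^{-B}\ge e^{-\Delta}$. □

### B.3 Proof of theorem 3.3

Construct $\psi$ by lemma B.1, and let $Q$ be its number of near-solutions. Put

$$k=w^{11},\qquad\rho=w^{-2},\qquad\pi=(1-\rho)^M,\qquad\tau=\exp\big(-(\Delta\ln m)/k\big).$$

Here $\ln(1/\tau)=m\ln^3m/w^{12}$ and $m/(2w^2)\le\ln(1/\pi)=O(m/w)$. Since $a\le1/30$,

$$k=o(\ln(1/\tau)),\qquad\ln(1/\tau)=o(\ln(1/\pi)).\tag{6}$$

Choose an integer $N$ with $\tau/2\le N\pi\le\tau$. Then $k\le N\le\exp(O(m/w))$.

Let $\nu$ be the product distribution on $\{0,1,*\}^M$ with coordinate probabilities $\rho,\rho,1-2\rho$. A sample is a restriction of any given full assignment with probability $\pi$. Two partial assignments are *compatible* if both are legal and they never give opposite values to a variable.

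The graph $G$ has $N$ vertices, labeled by independent samples from $\nu$. Distinct vertices are adjacent when their labels are compatible.

**Lemma B.2.** *Draw two lists of $r$ samples from $\nu$, all independently. Let $b_r$ be the probability that every member of the left list is compatible with every member of the right list. Then*

$$b_r\le\pi^{2r}\big(4^vQ+4^Me^{-r\rho^3v/2}\big).$$

*Proof.* Give each such pair of lists a type $\sigma\in\{0,1,\mathsf L,\mathsf R\}^M$. Set $\sigma_i=\mathsf L$ if the right list never assigns variable $i$. Otherwise, set $\sigma_i=\mathsf R$ if the left list never assigns it. In the remaining case, compatibility forces all values given to $i$ to coincide, and $\sigma_i$ is that value.

Let $\mathcal L_\sigma$ be the set of legal $u$ with $u_i=*$ wherever $\sigma_i=\mathsf R$, and $u_i\in\{\sigma_i,*\}$ wherever $\sigma_i\in\{0,1\}$. Define $\mathcal R_\sigma$ symmetrically. Then

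$$b_r\le\sum_\sigma\big(\nu(\mathcal L_\sigma)\,\nu(\mathcal R_\sigma)\big)^r.$$

Let $U$ count the letters $\mathsf L,\mathsf R$ in $\sigma$. Reading these letters as stars, take a maximal family of variable-disjoint clauses falsified by $\sigma$, and let $V$ be its size. Conditioned on the coordinate restrictions defining $\mathcal L_\sigma$, a sample falsifies these clauses independently, each with probability at least $\rho^3$. The same holds for $\mathcal R_\sigma$. Since $(1-2\rho)/(1-\rho)^2\le1-\rho^3$,

$$\nu(\mathcal L_\sigma)\nu(\mathcal R_\sigma)\le(1-2\rho)^U(1-\rho)^{2M-2U}(1-\rho^3)^{2V}\le\pi^2e^{-\rho^3(U+3V)/2}.$$

Types with $U+3V>v$ contribute at most the second term of the claimed bound. For any other type, replace the letters and the variables of the $V$ clauses by stars. By maximality of the family, this produces a near-solution. Each near-solution arises from at most $4^v$ types, which gives the first term. □

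We pass from bicliques to arbitrary dense subgraphs using two published results.

- **Regular subgraphs** [RW97]. For every $\xi>0$ there is $c>0$ such that every $k$-vertex graph with average degree at least $\xi k$ has a nonempty regular subgraph of degree at least $ck$.
- **Finner's inequality** [Fin92]. Let $\chi_j\ge0$ be functions of subsets of a family of independent random variables, where each variable belongs to exactly $r$ of the subsets. Then $\mathbb E\prod_j\chi_j\le\prod_j(\mathbb E\chi_j^r)^{1/r}$.

Put $\delta'=\delta/3$.

**Lemma B.3.** *Suppose that $Q\le e^\Delta$. Draw at most $N$ independent labels from a distribution bounded pointwise by $2\nu$. Their compatibility graph fails to be $(k,2\delta')$-sparse with probability $o(1)$. If $Q=0$, this probability is at most $e^{-m}$.*

*Proof.* If every set of at most $k$ vertices spans at most $\delta'k^2$ edges, then averaging gives $E(S)\le2\delta'|S|^2$ for all larger sets, and the graph is sparse.

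Otherwise, there is a bipartite subgraph on at most $k$ vertices with at least $\delta'k^2/2$ edges. By [RW97], it contains a regular bipartite graph of degree at least $ck$, where $c=c(\delta)>0$. Removing perfect matchings leaves an $r$-regular bipartite graph $H$ with $r=\lceil ck\rceil$. Its number of vertices $s$ satisfies $2r\le s\le k$.

Fix such an $H$ and label its vertices independently from $\nu$. Let $\chi(u_1,\dots,u_r)$ be the $\nu$-measure of the labels compatible with all of $u_1,\dots,u_r$. Then $\mathbb E\chi^r=b_r$. Integrate out the $s/2$ labels on one side of $H$, and apply Finner's inequality to the other side. This gives

$$\Pr[\text{all edges of }H\text{ join compatible labels}]\le b_r^{s/(2r)},$$

which is the homomorphism bound of Galvin and Tetali [GT04].

Since $r\rho^3v\ge cmw^2$ and $M=O(mw)$, lemma B.2 gives $b_r\le\pi^{2r}\Theta$ with $\Theta=4^vQ+e^{-m}$. For each $s$, there are at most $2^{ks}$ graphs $H$ and at most $N^s$ placements. Changing the label distribution costs a factor of at most $2^s$. As $N\pi\le\tau$, the failure probability is at most

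$$\sum_{s\ge2r}\zeta^s,\qquad\zeta=2^{k+1}\tau\,\Theta^{1/(2r)}.$$

Now $\Theta\le e^{2\Delta}$, so $\Theta^{1/(2r)}\le e^{\Delta/(ck)}\le\tau^{-1/2}$. By (6), $\zeta=o(1)$, and the sum is $o(1)$. The sum is also at most $2\zeta^{2r}=2(2^{k+1}\tau)^{2r}\Theta\le\Theta$, which equals $e^{-m}$ when $Q=0$. □

*Proof of theorem 3.3.* Part (i) follows from lemmas B.1(i) and B.3.

For (ii), fix an outcome $\psi$ that has a solution $\boldsymbol x$ and satisfies $Q\le e^\Delta$. Let $C$ be the set of vertices whose labels are restrictions of $\boldsymbol x$. It is a clique, and

$$\Pr[|C|=k]=\binom Nk\pi^k(1-\pi)^{N-k}\ge\frac12\Big(\frac\tau{2k}\Big)^k\ge e^{-2\Delta\ln m}.$$

Condition on $C$ being a particular set of $k$ vertices. All labels remain independent. A label in $C$ reveals each coordinate of $\boldsymbol x$ independently with probability $\rho/(1-\rho)\ge\rho$. A label outside $C$ has a distribution bounded by $\nu/(1-\pi)\le2\nu$. By lemma B.3, $G-C$ is $(k,2\delta')$-sparse with probability $1-o(1)$.

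It remains to bound the edges leaving $C$. Fix $j=\lceil\delta'k\rceil$ vertices in $C$. A sample from $\nu$ conflicts with one of them at coordinate $i$ exactly when it takes the value $1-x_i$ and one of them reveals $i$. So a given outside vertex is adjacent to all $j$ with probability at most

$$2\big(1-\rho+\rho e^{-\rho j}\big)^M\le2\pi\exp(Me^{-\rho j})\le3\pi,$$

where we used $\rho j\ge\delta'w^9$. Take a union bound over the outside vertex and the $j$-subset of $C$. Except with probability $3\cdot2^k\tau=o(1)$, every outside vertex has fewer than $\delta'k$ neighbors in $C$.

When both events hold, the number of edges of any set $S$ other than clique edges is at most

$$2\delta'(k^2+|S|^2)+\delta'k|S|\le\delta(k^2+|S|^2).$$

Including the choice of $\psi$, the success probability is at least

$$\tfrac12e^{-\Delta-2\Delta\ln m}\ge\exp(-m^{1-a}\ln^4m).\qquad\square$$

### B.4 Proof of theorem 3.2(b) and (c)

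Let $G$ have $N\ge k$ vertices, and let $\bar E(S)$ count the non-adjacent pairs in $S$. Define

$$F'(S)=\tfrac14\big(k^2-(|S|-k)^2\big)-\tfrac12\bar E(S).$$

Its quadratic coefficients are $-1/2$ or $-1$, and its linear coefficients are $(2k-1)/4$, so lemma 3.4 applies. Always $F'\le k^2/4$, with equality exactly at the $k$-cliques.

Thus, if $G$ has a $k$-clique and $kq\le\varepsilon$, the padded instance is admissible. If the negative instances satisfy $\max F'\le k^2/4-\Gamma$, any loss smaller than $\mu\Gamma$ distinguishes the two cases.

*(b)* We use the reduction of Braverman, Ko, Rubinstein, and Weinstein [BKRW17, Section 3.1 and Theorem 4.1]. For an absolute constant $\theta\in(0,1)$, it maps a 3CNF with $m$ clauses to a pair $(G,k)$ in time $2^{\sqrt m\operatorname{polylog}m}$. If the formula is satisfiable, $G$ has a $k$-clique. Otherwise, every $k$-set contains at least $\theta k^2$ non-adjacent pairs.

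In the second case, every set $S$ has either $|S|\le(1-\theta/2)k$ or $\bar E(S)\ge\theta k^2/2$. We may therefore take $\Gamma=\theta^2k^2/16$.

Set $n=2^{\lceil m^{1/(1+\gamma)}\rceil}$ and $q=\lfloor\varepsilon/k\rfloor$. Since $(1/2+\gamma)/(1+\gamma)>1/2$, we have $\log N=o((\log n)^{1/2+\gamma})$. Hence $Nq=o(n)$ and $kq=(1-o(1))\varepsilon$. It follows that $\mu\Gamma>c_0\Lambda\varepsilon^2$ for $c_0=\theta^2/17$. Achieving this loss would decide 3SAT in time $2^{O(m^{1/(1+\gamma)})}$.

*(c)* Take an instance $(G,k)$ of CLIQUE. Here we may take $\Gamma=1/4$. Set $n=N^{\lceil5/(\gamma\eta)\rceil}$ and $q=\lfloor\varepsilon/N^2\rfloor$. Then $kq\le\varepsilon$, $Nq=o(n)$, and $\varepsilon^\eta\ge N^5$. For large $N$,

$$\mu\Gamma\ge\frac{\Lambda\varepsilon^2}{5N^4}>\Lambda\varepsilon^{2-\eta}.$$

Achieving this loss would put CLIQUE in BPP. □
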